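# Switching and extrapolation for piecewise Newton-type methods near critical solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Piecewise Newton-type methods are known to converge to a critical solution with ratio 1/2, from a cone of starting points around a direction in which the directional derivative vanishes. The assumptions are that the relevant smooth selections are 2-regular in this direction and that their Jacobians share a null space. In this setting, we ask whether the method eventually settles on one selection, and whether extrapolation still works if it does not.

Suppose that the second derivatives of the selections are pairwise different on the null space. For the Newton method, and for the Levenberg–Marquardt method with regularization exponent at least 2, we prove that almost every starting point in a small cone leads either to finitely many switches or to a switching sequence with entropy at least one bit per iteration. Both cases have positive measure for the Newton method on a cubic complementarity problem, where no extrapolation with fixed weights improves on the ratio 1/4. Nevertheless, for $C^\infty$ selections, weights depending only on the recent switching pattern accelerate the Newton sequence to any R-linear ratio $2^{-m}$, using a number of iterates that grows very rapidly with $m$. For complementarity problems satisfying a transversality condition, we give three conditions, each of which makes switching finite almost everywhere.

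**Keywords** Piecewise smooth equation · Complementarity problem · Critical solution · 2-regularity · Finite identification · Extrapolation · Hausdorff dimension

**Mathematics Subject Classification** 49J52 · 65B05 · 65H10 · 90C33

## 1 Introduction

Near a singular solution of a smooth equation, 2-regularity in a null direction of the Jacobian makes the Newton method converge linearly with ratio 1/2 from a large domain [9]. The same holds for a class of perturbed Newton methods, and such solutions are necessarily critical [11]. This convergence pattern is regular enough for Richardson extrapolation to accelerate it [7, 8, 10]. Results for mappings with a semismooth derivative can be found in [6, 14].

Fischer, Izmailov and Jelitte [5] extended the attraction theorem to piecewise smooth equations. There, each iteration linearizes one selection that is active at the current point, and the convergence proof works whichever selections are used. The sequence of selections is not studied, although switching is observed numerically in [5, Example 2], which is built on the function $u^5\sin(1/u)$.

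This paper studies that sequence. If it is eventually constant, the smooth theory applies to the tail of the iteration, including extrapolation. It is therefore natural to ask whether endless switching requires oscillating data, how many starting points it affects, and whether it prevents acceleration. Identification techniques such as [3] address a different issue: they determine the index sets at the solution, whereas here all competing selections are active at the solution.

We work under the assumptions of [5, Theorem 1] and call a switch *essential* if it changes the second derivative of the selection on the common null space. The results are as follows.

- For the Newton method and the Levenberg–Marquardt method with exponent at least 2, starting points with infinitely many essential switches have density zero at the solution. For almost every such point, at least $2^n$ different switching patterns of each length $n$ recur forever (Theorem 1). In particular, periodic zigzagging with essential switches has measure zero.
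- These points can nevertheless have positive measure for polynomial selections. In Example 1, the Newton method writes out the binary digits of a number determined by the starting point. In Example 2, endless switching survives perturbations of all cubic terms.
- Extrapolation with fixed weights cannot in general improve on the ratio 1/4. For the Newton method with $C^\infty$ selections, every ratio $2^{-m}$ is attained by universal weights that depend on the switching pattern (Theorem 2).
- For complementarity problems, under a transversality condition, the Newton method stops switching almost everywhere if the mapping is quadratic, or has a symmetric or positive semidefinite Jacobian at the solution, or is $C^\infty$ with a generic third derivative (Theorem 3).

Several ideas are borrowed. The one-step estimate (4) below is of the kind established in [9, 11], and the limit map in Lemma 2 follows the construction of Koenigs (see [12]). The counting in Proposition 1 is analogous to the data-rate bounds of control theory [13], where chaos caused by quantized feedback is also known [2]. The induction in Theorem 2 combines Richardson's elimination with the pigeonhole argument used for Zimin words (see [1]).

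Section 2 deals with switching, Sect. 3 with extrapolation, and Sect. 4 with complementarity problems.

As for notation, norms are Euclidean, $\mathcal I$ is the identity matrix, and $\dim_H$ is Hausdorff dimension, whose standard properties can be found in [4]. "Measure" means Lebesgue outer measure. Sequences over a finite alphabet are called words, and a block is a finite string of consecutive letters. The distance between two infinite words is $2^{-n}$, where $n$ is the length of their longest common initial block.

## 2 Switching of piecewise Newton-type methods

### 2.1 Problem setting and preliminaries

Consider the equation $\Phi(u)=0$, where $\Phi:\mathbb R^p\to\mathbb R^p$ is continuous and, for some continuously differentiable selections $\Phi^1,\dots,\Phi^q$, the set
$$\mathcal A(u):=\{j\mid \Phi(u)=\Phi^j(u)\}$$
is nonempty for all $u$. Fix a solution $\bar u$ and a unit vector $\bar v$, and put
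$$J_j(u):=(\Phi^j)'(u),\qquad A_j:=J_j(\bar u),\qquad \mathcal J:=\{j\in\mathcal A(\bar u)\mid A_j\bar v=0\}.$$
The following are the hypotheses of [5, Theorem 1].

**Assumption A** It holds that $\Phi'(\bar u;\bar v)=0$, and for each $j\in\mathcal J$:

1. $\Phi^j$ is twice differentiable near $\bar u$, and $(\Phi^j)''(u)=B_j+O(\|u-\bar u\|)$, where $B_j:=(\Phi^j)''(\bar u)$.
2. $\ker A_j=\mathcal N$, a subspace independent of $j$.
3. $\Phi^j$ is 2-regular in the direction $\bar v$: if $x\in\mathcal N$ and $B_j[\bar v,x]\in\operatorname{im}A_j$, then $x=0$.

By a *cone* we mean one of the convex sets
$$K_{\varepsilon,\delta}:=\left\{u \;\middle|\; 0<\|u-\bar u\|\le\varepsilon,\ \left\|\frac{u-\bar u}{\|u-\bar u\|}-\bar v\right\|\le\delta\right\},\qquad \varepsilon,\delta\in(0,1).$$
It is *small* if $\varepsilon$ and $\delta$ are small. By [5, Proposition 1], the equality $\Phi'(\bar u;\bar v)=0$ implies that
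$$\mathcal A(u)\subset\mathcal J\quad\text{for all $u$ in a sufficiently small cone.}\tag{1}$$

Fix any rule $u\mapsto j(u)\in\mathcal A(u)$. We study the iteration $u^{k+1}=T_{j_k}(u^k)$, $j_k:=j(u^k)$, where
$$T_j(u):=u-\bigl(J_j(u)^\top J_j(u)+\rho_j(u)\mathcal I\bigr)^{-1}J_j(u)^\top\Phi^j(u).\tag{2}$$
The choice $\rho_j\equiv0$ gives the *piecewise Newton method*. The choice $\rho_j=\|\Phi^j\|^\tau$ with $\tau\ge2$ gives the *piecewise Levenberg–Marquardt method*. The results of this section cover both unless stated otherwise. All examples use the Newton method.

The word $w(u^0):=(j_0,j_1,\dots)$ is the *itinerary* of $u^0$. A *switch* occurs at $k$ if $j_k\ne j_{k+1}$. For $j\in\mathcal J$, define $Q_j:\mathcal N\to\mathbb R^p$ by $Q_j(v):=B_j[v,v]$. The switch is *essential* if $Q_{j_k}\ne Q_{j_{k+1}}$. If the mappings $Q_j$ are pairwise different, every switch is essential.

Let $d:=\dim\mathcal N$, and write $x=x_\perp+x_{\mathcal N}$ with $x_\perp\in\mathcal N^\perp$ and $x_{\mathcal N}\in\mathcal N$. Define
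$$L_j(v)x:=A_jx_\perp+B_j[v,x_{\mathcal N}],\qquad D_tx:=x_\perp+x_{\mathcal N}/t.\tag{3}$$
By 2-regularity, $L_j(\bar v)$ is injective, so $L_j(v)$ is invertible for $v$ near $\bar v$. Since $L_j(v)x=B_j[v,x]$ for $x\in\mathcal N$, the operator
$$P_j(v)x:=\bigl(L_j(v)^{-1}B_j[v,x]\bigr)_{\mathcal N}$$
is a projector onto $\mathcal N$. In the lemmas and proofs of Sects. 2 and 3, we translate the variable so that $\bar u=0$.

### 2.2 Key construction

We first apply the mappings $T_j$ in an arbitrary order, regardless of which selections are active. Set $\eta(u):=\|u\|+\|u_\perp\|/\|u\|$, and note that $\eta\le\varepsilon+\delta$ on $K_{\varepsilon,\delta}$.

**Lemma 1** *Let Assumption A hold, and let $j\in\mathcal J$.*

*Then $T_j$ is well defined and differentiable on a sufficiently small cone. On this cone, with $t:=\|u\|$, $v:=u/t$ and $\eta:=\eta(u)$,*
$$T_j(u)=u/2+O(t\eta),\qquad T_j(u)_\perp=O(t^2\eta),\tag{4}$$
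$$\Phi^j(u)+J_j(u)(T_j(u)-u)=O(t^2\eta^2),\tag{5}$$
$$2T_j'(u)=P_j(v)+O(\eta).\tag{6}$$

*Proof* We omit the index $j$ and write $J=J(u)$. From $J=A+tB[v]+O(t^2)$ we get $JD_t=L(v)+O(t)$, and hence
$$J^{-1}=D_t\bigl(L(v)^{-1}+O(t)\bigr).\tag{7}$$
Thus $J^{-1}y=O(\|y\|/t)$ and $(J^{-1}y)_\perp=O(\|y\|)$.

Let $s(u):=J^{-1}\Phi(u)$, and let $N(u):=u-s(u)$ be the Newton iterate. Taylor's formula gives
$$J\,(N(u)-u_{\mathcal N}/2)=J\,(u-u_{\mathcal N}/2)-\Phi(u)=\tfrac12B[u,u_\perp]+O(t^3).\tag{8}$$
The right-hand side is $O(t^2\eta)$, so $N$ satisfies (4). It satisfies (5) trivially. Since $2s=u+O(t\eta)$, differentiation yields
$$2N'(u)=2J^{-1}\Phi''(u)[s]=tJ^{-1}B[v]+O(\eta)=P(v)+O(\eta).$$

For the Levenberg–Marquardt method,
$$T-N=M(\mathcal I+M)^{-1}s,\qquad M:=\rho J^{-1}J^{-\top}.$$
As $\Phi(u)=O(t\eta)$ and $\tau\ge2$, we have $\rho=O(t^2\eta^2)$ and $\rho'=O(t\eta)$. Therefore
$$J(T-N)=\rho J^{-\top}(\mathcal I+M)^{-1}s=O(t^2\eta^2),$$
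which gives (4) and (5). Finally, $(J^{-1})'=O(t^{-2})$, so $M=O(\eta^2)$ and $M'=O(\eta/t)$. Together with $s=O(t)$ and $s'=O(1)$, this implies $(T-N)'=O(\eta)$. □

**Lemma 2** *Let Assumption A hold, and let a cone $\hat K$ be given.*

*Then, for every sufficiently small cone $K$, every $u^0\in K$, and every word $w=(w_0,w_1,\dots)\in\mathcal J^{\mathbb N}$, the sequence $u^{k+1}=T_{w_k}(u^k)$ stays in $\hat K$, and the limit*
$$\Psi_w(u^0):=\lim_{k\to\infty}2^ku^k$$
*exists and belongs to $\mathcal N\setminus\{0\}$. With $t:=\|u^0\|$, it holds that $\Psi_w(u^0)=u^0+O(t\eta(u^0))$, and for $k\ge1$,*
$$2^ku^k=\Psi_w(u^0)+O(2^{-k}t^2),\qquad \eta(u^k)=O(\|u^k\|),\qquad u^{k+1}_\perp=O(8^{-k}t^3).\tag{9}$$
*Moreover, for $u,\tilde u\in K$,*
$$\|\Psi_w(u)-\Psi_w(\tilde u)\|\le C\|u-\tilde u\|,\tag{10}$$
$$\|u-\tilde u\|\le C\bigl(\|u_\perp-\tilde u_\perp\|+\|\Psi_w(u)-\Psi_w(\tilde u)\|\bigr).\tag{11}$$
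*All constants are independent of $w$, $k$, and the points involved.*

*Proof* Shrink $\hat K$ so that Lemma 1 applies and $1/3\le\|T_j(u)\|/\|u\|\le2/3$ on it. As long as the iterates stay in $\hat K$, (4) gives
$$\eta(u^{k+1})=O(\|u^k\|),\qquad \|2^{k+1}u^{k+1}-2^ku^k\|\le C\eta(u^k)\|2^ku^k\|.\tag{12}$$
Hence $\sum_k\eta(u^k)=O(\eta(u^0))$ and $2^ku^k=u^0+O(t\eta(u^0))$. If $K$ is small, induction shows that the iterates never leave $\hat K$ and that $t/2\le2^k\|u^k\|\le2t$. Now (4) and (12) give the existence of the limit, its stated properties, and (9).

By (6), the derivative of $u^0\mapsto2^ku^k$ has the form
$$(\hat P_{k-1}+\Delta_{k-1})\cdots(\hat P_0+\Delta_0).$$
Here $\Delta_l=O(\eta(u^l))$, and the $\hat P_l$ are projectors onto $\mathcal N$ with norms bounded by some $\kappa\ge1$. Any product of such projectors equals its rightmost factor. After expansion, a term containing $r$ of the factors $\Delta_l$ therefore contains at most $r+1$ projectors. So the derivative differs from $\hat P_0$ by at most
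$$\kappa\Bigl(\prod_l(1+\kappa\|\Delta_l\|)-1\Bigr)=O(\eta(u^0)).$$
Since $K$ is convex, it follows that $\Psi_w-P_{w_0}(\bar v)$ is Lipschitz on $K$ with constant $O(\varepsilon+\delta)$, which we may take below 1/2. This gives (10). As $P_{w_0}(\bar v)$ is the identity on $\mathcal N$, it also gives
$$\|u_{\mathcal N}-\tilde u_{\mathcal N}\|\le\|\Psi_w(u)-\Psi_w(\tilde u)\|+\tfrac12\|u-\tilde u\|+\kappa\|u_\perp-\tilde u_\perp\|,$$
and (11) follows. □

We call $\nu>0$ a *decay exponent* if
$$\sup_{u\in K}\|\Psi_w(u)-\Psi_{w'}(u)\|=O(2^{-\nu n})$$
uniformly over all words $w,w'$ with the same first $n$ letters. By (9), $\nu=1$ is always a decay exponent. Additional structure gives larger ones.

**Lemma 3** *Let Assumption A hold, and let $K$ be sufficiently small.*

(a) *If all $\Phi^j$, $j\in\mathcal J$, are polynomials of degree at most 2, then every $\nu>0$ is a decay exponent for the Newton method.*

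(b) *Suppose that $\operatorname{im}A_j$ does not depend on $j\in\mathcal J$, and let $\Pi$ be the orthogonal projector onto its orthogonal complement. If $\Pi\Phi^j$ does not depend on $j\in\mathcal J$ either, then $\nu=2$ is a decay exponent.*

*Proof* (a) The remainder in (8) vanishes. By (7),
$$u^{k+1}_\perp=O(\|u^k\|\|u^k_\perp\|),\qquad 2u^{k+1}-u^k=O(\|u^k_\perp\|).$$
Thus $\|u_\perp^k\|\le C^k2^{-k(k-1)/2}$, and $2^ku^k$ converges faster than any geometric sequence, uniformly in $w$ and $u^0$.

(b) Let $u=u^k$ with $k\ge1$, let $t:=\|u\|$, and put $x:=T_i(u)-T_j(u)$ for $i,j\in\mathcal J$. By (4), (5) and (9), we have $x_\perp=O(t^3)$ and $\Pi J_j(u)x=O(t^4)$. Now
$$\Pi J_j(u)=t\,\Pi B_j[u/t]+O(t^2),$$
and $\Pi B_j[\bar v]$ is injective on $\mathcal N$. Hence $x=O(t^3)=O(8^{-k})$.

Take $K$ so small that all iterates stay in a cone on which (10) holds. Applying (10) to the tail of the word, we see that changing the single letter $w_k$ changes $\Psi_w(u^0)$ by $O(2^{k+1}8^{-k})=O(4^{-k})$. Now change the letters in positions $n,n+1,\dots$ one at a time, and pass to the limit using the decay exponent 1. The total change is $O(4^{-n})$. □

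**Proposition 1** *In the setting of Lemma 2, let $\nu$ be a decay exponent. Let $S\subset\mathcal N$ and $c\ge0$ be such that $S$ can be covered by $O(r^{c-d})$ balls of radius $r$, for $0<r\le1$.*

*Then, for every nonempty $X\subset\mathcal J^{\mathbb N}$,*
$$\dim_H\{u\in K\mid \Psi_w(u)\in S\text{ for some }w\in X\}\le p-c+\frac{\dim_HX}{\nu}.$$

*Proof* Let $s>\dim_HX$. Cover $X$ by sets $X_l$, each consisting of all words with a prescribed initial block of length $n_l$, such that $\sum_l2^{-sn_l}$ is arbitrarily small. Choose $w^l\in X_l$ and put $r_l:=2^{-\nu n_l}$.

If $\Psi_w(u)\in S$ for some $w\in X_l$, then $\Psi_{w^l}(u)$ lies within $O(r_l)$ of $S$. The pairs $(u_\perp,\Psi_{w^l}(u))$ arising in this way are covered by $O(r_l^{d-p}r_l^{c-d})$ sets of diameter $O(r_l)$. By (11), the same is true of the points $u$. The sum of the diameters raised to the power $p-c+s/\nu$, taken over all $l$, is
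$$O\Bigl(\sum_lr_l^{s/\nu}\Bigr)=O\Bigl(\sum_l2^{-sn_l}\Bigr).$$
This proves the bound. □

### 2.3 Finite or chaotic switching

By (1) and Lemma 2, the method started in a small cone $K$ has its itinerary in $\mathcal J^{\mathbb N}$. Let $E\subset K$ be the set of starting points with infinitely many essential switches.

**Theorem 1** *Let Assumption A hold, and let $K$ be a sufficiently small cone.*

*Then the following hold for the piecewise Newton method, and for the piecewise Levenberg–Marquardt method with $\tau\ge2$.*

(a) *The part of $E$ within distance $r$ of $\bar u$ has measure $O(r^{p+1})$.*

(b) *For every nonempty $X\subset\mathcal J^{\mathbb N}$,*
$$\dim_H\{u\in E\mid w(u)\in X\}\le p-1+\dim_HX.$$
*In particular, the points of $E$ with eventually periodic itineraries form a set of dimension at most $p-1$.*

(c) *For almost every $u\in K$, either $u\notin E$, or for every $n\ge1$ at least $2^n$ different blocks of length $n$ occur infinitely often in $w(u)$.*

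*Proof* Let $\Sigma$ be the union of the sets $\{v\in\mathcal N\mid Q_i(v)=Q_j(v)\}$ over all $i,j\in\mathcal J$ with $Q_i\ne Q_j$. We first show that
$$\Psi_{w(u^0)}(u^0)\in\Sigma\qquad\forall\,u^0\in E.\tag{13}$$

Denote this limit by $\psi$, and suppose that an essential switch occurs at $k\ge2$. The segment $[u^k,u^{k+1}]$ lies in a cone on which (1) holds. It is covered by two nonempty closed sets: the points where some selection with quadratic part $Q_{j_k}$ is active, and the points where some selection with another quadratic part is active. By connectedness, it contains a point $u$ with $\Phi^i(u)=\Phi^j(u)$ for some $i,j\in\mathcal J$ with $Q_i\ne Q_j$.

By (9), $u=\lambda\psi+O(4^{-k})$ with $2^{-k-1}\le\lambda\le2^{-k}$, and $u_\perp=O(8^{-k})$. Therefore
$$0=\Phi^i(u)-\Phi^j(u)=\tfrac12\lambda^2\bigl(Q_i(\psi)-Q_j(\psi)\bigr)+O(8^{-k}).$$
Some pair $(i,j)$ occurs for infinitely many $k$, and (13) follows.

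The set $\Sigma$ lies in the union of the zero sets of finitely many nonzero quadratic forms on $\mathcal N$. In suitable linear coordinates $(a,b,c)$, each of these zero sets is either a proper subspace or has the form $\{\|a\|=\|b\|\}$. Hence the part of $\Sigma$ in the ball of radius $R$ about 0 can be covered by $O((R/r)^{d-1})$ balls of radius $r\le R$. Assertion (b) now follows from (13) and Proposition 1 with $c=\nu=1$. For its last sentence, note that there are only countably many eventually periodic words.

For (a), let $u\in E$ with $\|u\|\le r$, and let $w'$ be the constant word with the same first letter as $w(u)$. By (9) with $k=1$ and by (13), $\Psi_{w'}(u)$ lies within $O(r^2)$ of the part of $\Sigma$ in the ball of radius $2r$. This neighborhood has $d$-dimensional measure $O(r^{1-d}r^{2d})=O(r^{d+1})$. Also, $u_\perp$ lies in a $(p-d)$-dimensional ball of radius $r$. Since there are finitely many constant words, (11) gives (a).

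For (c), suppose that the blocks of length $n$ occurring infinitely often in $w(u)$ form a set $\mathcal B$ with $|\mathcal B|<2^n$. From some position $m$ on, $w(u)$ is then a concatenation of blocks from $\mathcal B$. Words with this property have at most $|\mathcal J|^m|\mathcal B|^l$ different initial blocks of length $m+nl$. They thus form a set of dimension at most $n^{-1}\log_2|\mathcal B|<1$. By (b), the corresponding points of $E$ have measure zero. It remains to take the countable union over $n$, $m$ and $\mathcal B$. □

With only two selections, the second alternative in (c) says that *every* finite switching pattern occurs infinitely often. If $d=1$, then (13) shows that $E$ is empty. The next example shows that the second alternative does occur for $d=2$, and that all three parts of Theorem 1 are sharp.

**Example 1** Write $x=(t,1+y,z)\in\mathbb R^3$, and let $\Phi(x)=\min\{x,F(x)\}$ componentwise, where
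$$F(x)=\bigl(t^2,\ ty+t^3-z,\ z+ty+3t^3\bigr).$$
Take the nonisolated solution $\bar u=(0,1,0)$ and $\bar v=(1,0,0)$. The selections in $\mathcal J$ are $\Phi^-=F$ and $\Phi^+=(F_1,F_2,z)$. Their common null space is $\mathcal N=\mathbb R^2\times\{0\}$, and
$$L_-(\bar v)(a,b,c)=(2a,\,b-c,\,b+c),\qquad L_+(\bar v)(a,b,c)=(2a,\,b-c,\,c).$$
So Assumption A holds. Moreover, $Q_-\ne Q_+$.

In a small cone, $\Phi^-$ is active for $y\le-3t^2$, and $\Phi^+$ for $y\ge-3t^2$. The Newton steps are exactly
$$T_-:(t,y,z)\mapsto\Bigl(\frac t2,\ \frac y2+t^2,\ \frac{t^3}2\Bigr),\qquad T_+:(t,y,z)\mapsto\Bigl(\frac t2,\ \frac{y+t^2}2,\ 0\Bigr).$$
For $\zeta:=2+y/(2t^2)$, this means
$$\zeta_{k+1}=\begin{cases}2\zeta_k&\text{if }\zeta_k<1/2\quad(j_k=-),\\ 2\zeta_k-1&\text{if }\zeta_k>1/2\quad(j_k=+).\end{cases}$$
Thus $E$ consists of the points of $K$ for which $\zeta_0\in(0,1)$ is not a dyadic rational, and the itinerary of such a point is the binary expansion of $\zeta_0$.

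Up to a null set, $E=K\cap\{-4t^2<y<-2t^2\}$. Its part within distance $r$ of $\bar u$ has measure of order $r^4=r^{p+1}$, so (a) is sharp. Binary expansion preserves Hausdorff dimension, so equality holds in (b) for every nonempty set $X$ of words that are not eventually constant. Finally, the number $2^n$ in (c) cannot be increased, as there are only two letters.

The coefficients in Example 1 satisfy an exact relation, as Sect. 4 will show. With three selections, no tuning of the cubic terms is needed.

**Example 2** Let
$$\Phi(t,y)=\bigl(t^2+\phi_0,\ \min\{4ty+20t^3+\phi_1,\ 2ty+6t^3+\phi_2,\ ty+t^3+\phi_3\}\bigr),$$
where the $\phi_i$ are arbitrary homogeneous cubic polynomials with coefficients at most $\beta$ in absolute value. Assumption A holds with $\bar u=0$, $\bar v=(1,0)$ and $\mathcal N=\mathbb R^2$, and every switch is essential.

Put $\zeta:=y/t^2$. For $\beta=0$, the method maps $\zeta$ to $2\zeta+10$, $2\zeta+6$ and $2\zeta+2$ on $[-9,-7]$, $[-7,-5]$ and $[-5,-3]$, respectively. Each of the three images is $[-8,-4]$.

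Now let $\beta>0$ and $t>0$ be small, and let $\zeta\in[-9,-3]$. The switching thresholds for $\zeta$ move by $O(\beta)$. The vector $2J_j(u)(T_j(u)-u/2)$ equals the cubic part of $\Phi^j(u)$, and $J_j(u)^{-1}=O(1/t)$. So $T_j(u)$ moves by $O(\beta t^2)$, and the new value of $\zeta$ by $O(\beta)$. The region $-9\le\zeta\le-3$ is therefore still invariant, and $\lim2^ku^k$ lies on the $t$-axis for all starting points in it. By Proposition 1, those with eventually constant itineraries form a set of dimension at most 1. Hence almost every point of this region in $K$ belongs to $E$.

The word "essential" cannot be omitted from the definition of $E$.

**Example 3** Let $\Phi(t,y)=(t^2,\ y-t(2y+|y|))$, with selections $(t^2,y-cty)$, $c\in\{1,3\}$. Assumption A holds with $\bar u=0$ and $\bar v=(1,0)$, and the two mappings $Q_j$ coincide, as they do in [5, Example 2]. A Newton step halves $t$ and replaces $y$ by $-cty/(2-2ct)$. Thus every starting point in a small cone with $y\ne0$ has an itinerary of period two.

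## 3 Extrapolation

### 3.1 Fixed weights

Under Assumption A, estimates (4) and (9) show that the simplest extrapolation is unaffected by switching:
$$\hat u^k:=2u^{k+1}-u^k=\bar u+O(4^{-k}).\tag{14}$$
For sufficiently smooth equations, deeper extrapolation improves the ratio to $1/8$, $1/16$, and so on [8, 10]. For piecewise smooth equations this fails.

**Example 1 (continued)** Take any $\lambda_0,\dots,\lambda_m$ with sum 1 and $\lambda_m\ne0$. For a starting point in $E$, the second component of $\sum_i\lambda_iu^{k+i}-\bar u$ equals $4^{-k}t_0^2f(\zeta_k)$, where
$$f(\zeta):=\sum_{i=0}^m\lambda_i4^{-i}\bigl(2\{2^i\zeta\}-4\bigr)$$
and braces denote the fractional part. The function $f$ is piecewise affine. It equals $2\zeta-4$ if $m=0$, and it has a jump at $2^{-m}$ if $m\ge1$. In both cases, it is bounded away from zero on some subinterval of $(0,1)$.

For almost every $\zeta_0\in(0,1)$, the sequence $\{\zeta_k\}$ visits every subinterval infinitely often. Hence, on a set of starting points of positive measure, and for all fixed weights simultaneously,
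$$\limsup_{k\to\infty}\,4^k\Bigl\|\sum_{i=0}^m\lambda_iu^{k+i}-\bar u\Bigr\|>0.$$

### 3.2 Weights depending on the itinerary

This barrier disappears if the weights may depend on which selections were used. That information is available at no cost, and the iteration itself need not be changed. The next theorem covers essential and inessential switches alike.

**Theorem 2** *For all positive integers $m$ and $q$, there exist an integer $W\ge0$ and, for each $\omega\in\{1,\dots,q\}^W$, rational numbers $\lambda_0(\omega),\dots,\lambda_W(\omega)$ with sum 1 that have the following property. Let $\Phi$ be any mapping with $q$ selections that satisfies Assumption A, and let $\Phi^j$, $j\in\mathcal J$, be $C^\infty$ near $\bar u$.*

*Then, for every starting point in a sufficiently small cone, the piecewise Newton iterates satisfy*
$$\sum_{i=0}^W\lambda_i(j_k,\dots,j_{k+W-1})\,u^{k+i}=\bar u+O(2^{-mk})\qquad\text{as }k\to\infty.$$

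*Proof* We first remove the singularity by scaling. Let $V$ be the relatively open set of all $v\in\mathcal N$ for which every $L_j(v)$, $j\in\mathcal J$, is invertible. It is invariant under positive scaling, because
$$L_j(\lambda v)x=L_j(v)(x_\perp+\lambda x_{\mathcal N}).\tag{15}$$
Write $u=tv+t^2z$, with $v\in V$, $z\in\mathcal N^\perp$ and a free parameter $t$. In this proof, "smooth" means $C^\infty$ in $(t,v,z)$ near $\{0\}\times V\times\mathcal N^\perp$. A smooth function that vanishes at $t=0$ is $t$ times a smooth function.

It follows that $J_j(u)D_t$ is smooth and equals $L_j(v)$ at $t=0$. Expanding (8) one order further gives
$$J_j(u)(u-u_{\mathcal N}/2)-\Phi^j(u)=t^3\Bigl(\tfrac12B_j[v,z]+\tfrac1{12}(\Phi^j)'''(0)[v]^3\Bigr)+O(t^4).$$
Hence $T_j(u)-u_{\mathcal N}/2=t^3D_tf_j(t,v,z)$, where $f_j$ is smooth and
$$f_j(0,v,0)=g_j(v):=\tfrac1{12}L_j(v)^{-1}(\Phi^j)'''(0)[v]^3.\tag{16}$$
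In the scaled variables, the Newton step is therefore the smooth mapping
$$(t,v,z)\mapsto\bigl(t/2,\ v+2t\,f_j(t,v,z)_{\mathcal N},\ 4t\,f_j(t,v,z)_\perp\bigr).\tag{17}$$

For a word $\omega$ of length $W$, let $U_0,\dots,U_W$ be the points obtained from $U_0=tv+t^2z$ by applying the steps listed in $\omega$. We call rational weights with sum 1 a *rule of order $m$* for $\omega$ if
$$\sum_i\lambda_iU_i=t^me(t,v,z)\quad\text{with a smooth }e,$$
for every $\Phi$ as in the theorem whose set $\mathcal J$ contains the letters of $\omega$. We show by induction that every word of length $W_m$ has a rule of order $m$, where
$$W_1=0,\qquad W_{m+1}=W_m+q^{W_m}+1.\tag{18}$$

For $m=1$, take $\lambda_0=1$. Next, consider a word of length $W_{m+1}$, with positions numbered from 0. Among its blocks of length $W_m$ starting at positions $1,\dots,q^{W_m}+1$, two coincide. Let them start at $a<b$. Let $\mathcal E_a$ and $\mathcal E_b$ be the results of applying a rule of order $m$ for this block at these two positions.

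By (17), the state after $l\ge1$ steps is $\sigma_l=(2^{-l}t,\,v+O(t),\,O(t))$. It is smooth and equals $(0,v,0)$ at $t=0$. Since the two blocks coincide, the same function $e$ appears in both results:
$$\mathcal E_a=2^{-am}t^me(\sigma_a),\qquad \mathcal E_b=2^{-bm}t^me(\sigma_b).$$
Consequently,
$$\frac{2^{bm}\mathcal E_b-2^{am}\mathcal E_a}{2^{bm}-2^{am}}=t^m\,\frac{e(\sigma_b)-e(\sigma_a)}{2^{bm}-2^{am}}.$$
The last fraction is smooth and vanishes at $t=0$. The left-hand side is a combination of the $U_i$ with rational weights that sum to 1 and depend only on the word. It is thus a rule of order $m+1$.

Finally, along an actual Newton sequence put $t_k:=2^{-k}$, $v^k:=2^ku^k_{\mathcal N}$ and $z^k:=4^ku^k_\perp$. Lemma 2 gives
$$v^k=\psi+O(2^{-k}),\qquad z^k=O(2^{-k}),\qquad \psi:=\Psi_{w(u^0)}(u^0)\in V.\tag{19}$$
The finitely many functions $e$ belonging to words of length $W_m$ are bounded near $(0,\psi,0)$. The assertion follows with $W=W_m$. □

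**Remark 1** The lengths (18) grow like a tower of exponentials, and we do not claim that they are optimal. For the ratio 1/8 there is a short formula. By (16), (17) and (19),
$$\hat u^k-\bar u=2\cdot4^{-k}g_{j_k}(\psi)_{\mathcal N}+O(8^{-k}).$$
Among any $|\mathcal J|+1$ consecutive iterations, there are $l<k$ with $j_l=j_k$. For such a pair,
$$\frac{4^{k-l}\hat u^k-\hat u^l}{4^{k-l}-1}=\bar u+O(8^{-k}).$$
For $l=k-1$ this is the classical formula. So it suffices to pair iterations that used the same selection, in place of consecutive ones.

## 4 Applications to complementarity problems

Consider the problem
$$x\ge0,\qquad F(x)\ge0,\qquad\langle x,F(x)\rangle=0,$$
with a continuously differentiable $F:\mathbb R^p\to\mathbb R^p$, and its reformulation with $\Phi(x)=\min\{x,F(x)\}$. A selection chooses either $x_i$ or $F_i(x)$ in each component. We suppose that Assumption A holds at a solution $\bar x$ in a direction $\bar v$. Sufficient conditions in terms of $F$ are given in [5, Proposition 2]. Put $h_i(x):=F_i(x)-x_i$ and
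$$I_*:=\{i\mid \bar x_i=F_i(\bar x)=0,\ \bar v_i=F_i'(\bar x)\bar v=0\},\qquad I_0:=\{i\in I_*\mid F_i''(\bar x)[\bar v,\bar v]=0\}.$$
The selections in $\mathcal J$ all make the same choice for $i\notin I_*$, and arbitrary choices for $i\in I_*$. For $i\in I_*$, the functionals $v\mapsto v_i$ and $F_i'(\bar x)$ are therefore rows of matrices $A_j$, $j\in\mathcal J$, and so both vanish on $\mathcal N$.

Our transversality condition is that
$$\text{the functionals }F_i''(\bar x)[\bar v,\cdot\,],\ i\in I_0,\text{ are linearly independent on }\mathcal N.\tag{20}$$
It implies that every switch is essential. It holds in Example 1, so it does not by itself make switching finite almost everywhere.

**Theorem 3** *Let $\Phi(x)=\min\{x,F(x)\}$ satisfy Assumption A at $\bar x$, and let (20) hold. Let $E$ be the set of starting points in a sufficiently small cone from which the method switches infinitely often.*

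*Then $E$ has measure zero in each of the following cases.*

(a) *$F$ is a polynomial of degree at most 2, and the Newton method is used. Here $\dim_HE\le p-1$.*

(b) *$F'(\bar x)$ is symmetric, or positive semidefinite (not necessarily symmetric), and either method (2) is used. Here $\dim_HE\le p-1/2$.*

(c) *$F$ is $C^\infty$ near $\bar x$, the Newton method is used, and $F'''(\bar x)[\bar v]^3$ lies outside a certain finite union of proper subspaces of $\mathbb R^p$, determined by $\bar x$, $\bar v$ and the derivatives of $F$ at $\bar x$ of orders 0 to 2. Here $\dim_HE<p$.*

*Proof* Assertion (a) follows from (13), Lemma 3(a) and Proposition 1, with $c=1$, $X=\mathcal J^{\mathbb N}$ and $\nu\to\infty$.

For the other cases, take a starting point in $E$, and let
$$\psi:=\lim_{k\to\infty}2^k(x^k-\bar x),\qquad I:=\{i\in I_*\mid F_i''(\bar x)[\psi,\psi]=0\}.$$
The direction of $\psi$ is close to $\bar v$, so $I\subset I_0$. By (9),
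$$4^kh_i(x^k)\to\tfrac12F_i''(\bar x)[\psi,\psi]\qquad\forall\,i\in I_*.$$
Hence the choices outside $I$ are eventually constant. It follows that $I\ne\emptyset$, and that the itinerary eventually uses an alphabet $\mathcal J'\subset\mathcal J$ of $2^{|I|}$ selections that agree outside $I$. The words that eventually use only $\mathcal J'$ form a set of dimension $|I|$.

Let $S_I$ be the set of $v\in\mathcal N$ with $0<\|v\|\le2$, with direction sufficiently close to $\bar v$, and with $F_i''(\bar x)[v,v]=0$ for all $i\in I$. By (20), it is a truncated cone over a compact piece of a smooth manifold of dimension $d-1-|I|$. Since $\psi\in S_I$, Proposition 1 applies with $c=|I|$. There are finitely many pairs $(I,\mathcal J')$, so we may treat them separately.

(b) Let $M:=F'(\bar x)$. Split the indices outside $I_*$ into the set $H$ where the selections in $\mathcal J$ choose $F_i$, and the set $Z$ where they choose $x_i$. Every $\xi\in\mathcal N$ is supported in $H$, and $M\xi$ is supported in $Z$. In particular, $\langle\xi,M\xi\rangle=0$. Thus $M^\top\xi=M\xi$ in the symmetric case and $M^\top\xi=-M\xi$ in the semidefinite case. In both cases, $M^\top\xi$ is supported in $Z$.

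The vector $\ell:=\xi-M^\top\xi$ then satisfies
$$A_j^\top\ell=M^\top\xi-M^\top\xi=0\qquad\forall\,j\in\mathcal J.$$
The mapping $\xi\mapsto\ell$ is injective, so these vectors fill $(\operatorname{im}A_j)^\perp$, which is therefore independent of $j$. Their components in $I_*$ vanish, so $\Pi\Phi^j$ is independent of $j$ as well. Lemma 3(b) and Proposition 1 give the bound
$$p-|I|+|I|/2\le p-1/2.$$

(c) Fix $i\in I$, and selections $j^+,j^-\in\mathcal J'$ that differ only in component $i$, where $j^+$ chooses $x_i$. Then $j^+$ can be active only if $h_i\ge0$, and $j^-$ only if $h_i\le0$. Below, all derivatives are taken at $\bar x$, and $g_j$ is defined by (16) after translating $\bar x$ to 0. From (17) and (19),
$$v^k=\psi-2\cdot2^{-k}\sum_{l\ge0}2^{-l}g_{j_{k+l}}(\psi)_{\mathcal N}+O(4^{-k}),\qquad z^k=8\cdot2^{-k}g_{j_{k-1}}(\psi)_\perp+O(4^{-k}).$$
Substitute $x^k=\bar x+2^{-k}v^k+4^{-k}z^k$ into $h_i$. Since $h_i'$ vanishes on $\mathcal N$ and $F_i''[\psi,\psi]=0$, we obtain
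$$8^kh_i(x^k)=8h_i'g_{j_{k-1}}(\psi)-2\sum_{l\ge0}2^{-l}F_i''\bigl[\psi,g_{j_{k+l}}(\psi)_{\mathcal N}\bigr]+\tfrac16F_i'''[\psi]^3+o(1).\tag{21}$$
By (15), the explicit terms on the right are homogeneous of degree 3 in $\psi$. For $a\in\{j^+,j^-\}$, define
$$R(a):=8h_i'g_a(\bar v)-2F_i''\bigl[\bar v,(g_{j^+}(\bar v)+g_{j^-}(\bar v))_{\mathcal N}\bigr]+\tfrac16F_i'''[\bar v]^3.\tag{22}$$

Suppose that $(j_{k-1},j_k,\dots,j_{k+n})$ is one of the two blocks
$$(a,j^-,j^+,\dots,j^+),\qquad(a,j^+,j^-,\dots,j^-).$$
Since $\sum_{l\ge1}2^{-l}=1$, formula (21) gives in both cases
$$\frac{8^kh_i(x^k)}{\|\psi\|^3}=R(a)+O(2^{-n})+O\Bigl(\Bigl\|\frac{\psi}{\|\psi\|}-\bar v\Bigr\|\Bigr)+o(1)\qquad\text{as }k\to\infty.$$
The constants in the $O$-terms do not depend on the starting point. The first block requires $h_i(x^k)\le0$, and the second requires $h_i(x^k)\ge0$. So if $R(a)\ne0$, the cone is small and $n$ is large, one fixed block of length $n+2$ occurs only finitely often. The possible itineraries then form a set of dimension at most
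$$\frac{\log_2\bigl(2^{|I|(n+2)}-1\bigr)}{n+2}<|I|.$$
By Proposition 1 with $\nu=1$, the corresponding starting points form a set of dimension less than $p$.

It remains to examine the equations $R(j^+)=R(j^-)=0$. They are linear in $\gamma:=F'''[\bar v]^3$, and there are finitely many such systems, one for each $i\in I_0$ and each pair $j^\pm$. We show that each defines a proper subspace. Take $\gamma=12e^i$, where $e^i$ is the $i$-th coordinate vector. Then $g_{j^+}(\bar v)=0$ and $g:=g_{j^-}(\bar v)=L_{j^-}(\bar v)^{-1}e^i\ne0$. If both equations held, we would have $h_i'g=0$ and $F_i''[\bar v,g_{\mathcal N}]=1$. Hence
$$\bigl(L_{j^-}(\bar v)-L_{j^+}(\bar v)\bigr)g=\bigl(h_i'g+F_i''[\bar v,g_{\mathcal N}]\bigr)e^i=e^i.$$
This gives $L_{j^+}(\bar v)g=0$, contradicting the invertibility of $L_{j^+}(\bar v)$. □

**Example 1 (continued)** Here $I_*=I_0=\{3\}$ and $h_3'(\bar x)=0$, while $g_+(\bar v)=(0,1/2,0)$ and $g_-(\bar v)=(0,1,1/2)$. Formula (22) gives $R(\pm)=-2\cdot\frac32+3=0$, so the example lies in the exceptional set of Theorem 3(c). It also shows that degree 2 cannot be replaced by degree 3 in Theorem 3(a).

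We do not know whether the bound $p-1/2$ in Theorem 3(b) is sharp. Our proofs use the derivative estimate (6), so they do not cover the LP-Newton method or the general perturbed framework of [5].
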